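\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf On the real moments of random K-SAT on trees and random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the moments $\av{Z^m}$ of the number of solutions of random K-SAT for real $m\ge0$, where $m=0$ stands for the fraction of satisfiable realizations. On the $d$-ary tree with fixed surface variables, one recursion gives the growth rate of every moment for all $K,d\ge2$. We prove that a fixed point of the Poisson version of this recursion gives the exact growth rate on the random graph in two regimes. The first is large $K$, $m\le K/\ln^3K$ and any clause density $\alpha\ge\alpha_*+1/K$, where $\alpha_*=2^K\ln2-(1+\ln2)/2$ is the asymptotic location of the solvability transition. The second is arbitrary $K\ge2$ and $m\ge0$, at sufficiently large $\alpha$. At $m=0$ this proves, in both regimes, a formula predicted by Altarelli, Monasson and Zamponi. For large $K$ and $4/K\le m\le K/\ln^3K$ it determines the critical density above which the $m$-th moment decays, and this density is $\alpha_*+(2^m-1)/2+O(K^34^m2^{-K})$.
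\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem asks for values of a set of variables that obey a list of local restrictions. In K-SAT the variables are Boolean, and each restriction is a clause, the OR of $K$ literals. Deciding whether a solution exists is NP-complete for $K\ge3$ \cite{cook}.

In random K-SAT one draws $M=\alpha N$ clauses on $N$ variables, and solutions cease to exist at a critical density $\alpha$. This solvability transition is now well understood. For large $K$ it lies at
\begin{equation}
\alpha_*=2^K\ln2-\frac{1+\ln2}{2}
\end{equation}
up to an error that vanishes as $K\to\infty$ \cite{cop}, and its exact position is the one predicted by the cavity method \cite{mpz,dss}. Recent preprints establish its existence \cite{carenini} and its value \cite{panchenko,av} for all $K\ge3$.

These results describe typical realizations. Beyond the transition, the moments of the number $Z$ of solutions are carried by exponentially rare ones. Krishnamurthy and Sumedha \cite{ks} studied these moments on a regular tree with fixed surface variables. They derived recursions for the first two moments and for the fraction of satisfiable realizations, and indicated how to treat higher integer moments with more coupled equations. They found that each moment has its own critical degree. From the second moment and from simulations, they argued that the random graph behaves in a similar way. A Bethe-lattice version of their calculation appears in \cite{ks2}.

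On the random graph, an integer moment is a sum over overlaps \cite{tt,am}, which reduces its growth rate to a maximization whose dimension is exponential in the order. Other orders have no such expression. For the fraction of satisfiable realizations, an exponential rate is known to exist \cite{bgt}. Its value at large $\alpha$ was predicted with the replica method by Altarelli, Monasson and Zamponi \cite{amz}, who left open the possibility of a transition to broken replica symmetry. The solutions of a random satisfiable formula are known to lie close together at large $\alpha$ \cite{ckv}, and for large $K$ already above $(1+o(1))2^K\ln2$ \cite{ffv}. Real moments have been computed rigorously for the Sherrington--Kirkpatrick model \cite{talagrand}, and by the replica method for diluted spin glasses \cite{pr}. For K-SAT with $K\ge3$ we know of no earlier proof of an explicit rate above the transition, either at non-integer order or at order zero.

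In this paper we treat all real orders $m\ge0$ with one recursion. On the tree it gives every moment, for all $K,d\ge2$. Our main result is that a fixed point of its Poisson version gives the exact growth rate on the random graph. We prove this for large $K$ when $m\le K/\ln^3K$ and $\alpha\ge\alpha_*+1/K$, and for all $K\ge2$ and $m\ge0$ when $\alpha$ is sufficiently large. The first regime covers the unsatisfiable phase except for a window whose width vanishes with $K$. It contains the critical density of every moment of order $4/K\le m\le K/\ln^3K$, and so determines these densities exactly.

The paper is organized as follows. Section \ref{sec:model} defines the models and the recursion, and Section \ref{sec:tree} solves the tree. Section \ref{sec:graph} states the results for the random graph. Section \ref{sec:fp} analyses the fixed point. Section \ref{sec:bb} shows that most variables are frozen in the realizations that carry a moment. Section \ref{sec:cav} uses this to derive the recursion on the random graph and completes the proofs. Section \ref{sec:sum} contains a summary.

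\section{The Model}
\label{sec:model}

A realization $R$ is a collection of clauses, $Z=Z(R)$ is its number of solutions, and $\av{\cdot}$ denotes an average. We set $0^0=0$, so that $\av{Z^0}$ is the fraction of realizations with a solution. We write $w=1-2^{-K}$ and $h(u)=-u\ln u-(1-u)\ln(1-u)$, and recall that $h(\frac12-s)\le\ln2-2s^2$.

On the \emph{tree} of \cite{ks}, every variable not on the surface has $d\ge2$ clauses below it, and each of these contains $K-1$ further variables. The signs of all literals are independent and fair. The surface variables are at depth $0$ and have arbitrary fixed values. With $b=(K-1)d$, a tree of depth $n$ has $N(n)=(b^n-1)/(b-1)$ other variables. We call its number of solutions $Z_n$.

On the \emph{random graph} there are $N$ variables and $M=\lfloor\alpha N\rfloor$ clauses, whose $KM$ literals are independent and uniform among the $2N$ possibilities.

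The recursion acts on probability measures $\pi$ on $[0,1]$ that are symmetric about $1/2$. We think of $\pi$ as the law of the fraction of solutions in which a literal is false. Attach some clauses to a new variable $x$, and give the other literals of each clause $c$ independent numbers $y_{c,1},\dots,y_{c,K-1}$ of law $\pi$. The weights of the values $x=0$ and $x=1$ are
\begin{equation}
F=\prod_{c\ni x}\Big(1-\prod_jy_{c,j}\Big),\qquad
G=\prod_{c\ni\bar x}\Big(1-\prod_jy_{c,j}\Big).
\end{equation}
With $z=F+G$, and with $y_1,\dots,y_K$ independent of law $\pi$, put
\begin{equation}
V(\pi)=\av{z^m},\qquad T\pi=\frac{\av{z^m\,\delta_{F/z}}}{V(\pi)},\qquad
W(\pi)=\av{(1-y_1\cdots y_K)^m}.
\label{eq:rec}
\end{equation}
We write $V_d,T_d$ when there are $d$ clauses with fair signs. We write $V_\gamma,T_\gamma$ when the numbers of clauses containing $x$ and $\bar x$ are independent Poisson variables of mean $K\gamma/2$. A fixed surface corresponds to $\pi_0=\frac12(\delta_0+\delta_1)$.

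The weight $z^m$ is familiar from the cavity equations with Parisi parameter $m$ \cite{mm,mrs}. Here the realization itself is averaged with this weight.

\section{Recursion relations on the tree for real $m$}
\label{sec:tree}

Let $\pi_j=T_d^j\pi_0$ and $V_j=V_d(\pi_{j-1})$. The quantities $Q_j$ and $r_j$ of \cite{ks} are $\pi_j(\{1\})$ at $m=0$ and $\int y(1-y)\,d\pi_j/\int y^2d\pi_j$ at $m=2$.

\begin{theorem}
\label{th:tree}
For all $K,d\ge2$ and real $m\ge0$,
\begin{equation}
\av{Z_n^m}=\prod_{j=1}^nV_j^{\,b^{n-j}},\qquad
\psi(m):=\lim_{n\to\infty}\frac{\ln\av{Z_n^m}}{N(n)}=(b-1)\sum_{j\ge1}b^{-j}\ln V_j .
\label{eq:tree}
\end{equation}
Moreover,
\begin{equation}
\Big|\psi(m)-\ln\big[2w^d+(2^m-2)(1-2^{1-K})^d\big]\Big|\le\frac{\max(1,m)\,|\ln w|}{K-1}.
\label{eq:treeerr}
\end{equation}
There is a unique $m_c(K,d)>0$ such that $\psi(m)<0$ for $m<m_c$ and $\psi(m)>0$ for $m>m_c$. For fixed $m>0$ there is a constant $C_m$ such that, for large $K$, $\psi(m)>0$ if $d\le d_m-C_m$ and $\psi(m)<0$ if $d\ge d_m+C_m$, where
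\[
d_m=2^K\ln\big(1+\sqrt{2^m-1}\big).
\]
\end{theorem}

\begin{pf}
If the $b$ subtrees below the root are satisfiable, then $Z_n=z\prod_iZ_{n-1}^{(i)}$, where $z$ is built from the fractions of solutions of the subtrees in which their top literals are false. Otherwise $Z_n=0$. When each subtree is weighted by $(Z^{(i)}_{n-1})^m$, the subtrees remain independent. By induction the fractions then have law $\pi_{n-1}$, and the fraction at the root, under the weight $Z_n^m$, has law $\pi_n$. Hence $\av{Z_n^m}=V_n\av{Z_{n-1}^m}^b$, which gives the product formula.

For any symmetric $\pi$ we have $\av z=2w^d$ and $0\le z\le2$. Using Jensen's inequality for $m\ge1$, and $z^m\ge2^{m-1}z$ for $m\le1$, we get
\[
2^mw^{d\max(1,m)}\le V_j\le2^m .
\]
So the series in (\ref{eq:tree}) converges, locally uniformly in $m$. Its weights $(b-1)b^{-j}$ sum to $1$, and those with $j\ge2$ sum to $1/b$. For $\pi_0$ both $F$ and $G$ lie in $\{0,1\}$, so $V_1$ is the expression in square brackets in (\ref{eq:treeerr}). This proves (\ref{eq:treeerr}).

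The function $\psi$ is continuous and convex. At $m=0$ we have $V_1<1$ and $V_j\le1$, so $\psi(0)<0$. With probability at least $2^{-dN(n)}$, every lowest clause is satisfied by the surface and every other clause contains its parent unnegated. In that case $Z_n\ge2^{b^{n-1}}$. Hence $\psi(m)\to\infty$ as $m\to\infty$, and $m_c$ exists and is unique.

Finally fix $m>0$. Uniformly in $d$, $V_1=g(d2^{-K})+O(2^{-K})$ with $g(c)=2e^{-c}+(2^m-2)e^{-2c}$. We have $g'<0$ on $[0,\infty)$, and $g=1$ at $c=\ln(1+\sqrt{2^m-1})$. The last claim now follows from (\ref{eq:treeerr}).
\end{pf}

For example, $d_2=257.3$ at $K=8$, where the numerical value in \cite{ks} is $256.51$.

\section{The moments on the random graph}
\label{sec:graph}

We work in either of two cases. Here $K_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(A)] $K\ge K_0$, $0\le m\le K/\ln^3K$ and $\alpha\ge\alpha_*+1/K$. We put $\gamma_0=\alpha_*+\ln2+1/(2K)$.
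\item[(B)] $K\ge2$, $m\ge0$ and $\alpha\ge\gamma_0+1$, where $\gamma_0=\gamma_0(K,m)$ is sufficiently large.
\end{itemize}
The \emph{backbone} of a satisfiable realization is the set of variables that take the same value in all its solutions. We call the other variables \emph{free}.

\begin{theorem}
\label{th:main}
In cases (A) and (B), for every $\gamma\ge\gamma_0$ the iterates $T_\gamma^j\pi_0$ converge in total variation to a fixed point $\pi_\gamma$. The equation $\alpha=\gamma W(\pi_\gamma)$ has a solution $\gamma>\gamma_0$, and for any such solution
\begin{equation}
\phi_m(\alpha):=\lim_{N\to\infty}\frac1N\ln\av{Z^m}
=\ln V_\gamma(\pi_\gamma)+K(\gamma-\alpha)+\alpha\ln W(\pi_\gamma).
\label{eq:main}
\end{equation}
If realizations are weighted by $Z^m$, then with probability $1-e^{-\Omega(N)}$ at most $N/(50K)$ variables are free.
\end{theorem}

\begin{theorem}
\label{th:crit}
Let $K\ge K_0$ and $4/K\le m\le K/\ln^3K$. Then $\phi_m$ has exactly one zero $\alpha_m$ in $(\alpha_*+1/K,\infty)$. The moment $\av{Z^m}$ grows exponentially for every $\alpha<\alpha_m$ and decays exponentially for every $\alpha>\alpha_m$. The critical density $\alpha_m$ is strictly increasing in $m$, and
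\begin{equation}
\alpha_m=\alpha_*+\frac{2^m-1}{2}+O(K^34^m2^{-K}),
\label{eq:crit}
\end{equation}
with an absolute implied constant.
\end{theorem}

At $m=0$ the recursion closes on $q=\pi_\gamma(\{1\})$. With $g=K\gamma q^{K-1}/2$, Theorem \ref{th:main} reads
\begin{equation}
q=\frac{e^g-1}{2e^g-1},\qquad \alpha=\gamma(1-q^K),\qquad
\phi_0=\ln(2e^g-1)-\frac{2ge^g}{2e^g-1}+\alpha\ln(1-q^K).
\end{equation}
These are Eqs.\ (7) and (9) of \cite{amz}, where the shifted density $\gamma$ also appears.

For the proofs we use the \emph{Poisson ensemble}, in which each of the $(2N)^K$ ordered clauses occurs an independent Poisson number of times, with mean $\gamma N/(2N)^K$. All averages refer to this ensemble until we return to fixed $M$ in Section \ref{sec:cav}. We write $P_m$ for its law weighted by $Z^m$, and $\av f_m=\av{Z^mf}/\av{Z^m}$. We also set
\[
a=2^{-K}\gamma,\qquad\lambda=Ka,\qquad\beta=\frac1{100K}.
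\]
In both cases, every $\gamma\ge\gamma_0$ satisfies
\begin{equation}
\lambda\ge2,\qquad 4^mK\lambda e^{-0.8\lambda}\le10^{-3}.
\label{eq:small}
\end{equation}
In case (A) we write $\gamma=2^K\ln2+\eta$, so that $\gamma_0$ corresponds to $\eta=(\ln2-1)/2+1/(2K)$. Estimates for large $K$ are uniform in $m$, and $o_K(1)$ denotes a term that vanishes as $K\to\infty$.

\section{Fixed point analysis}
\label{sec:fp}

Let $\mathcal P$ be the set of symmetric probability measures with $\epsilon(\pi):=\pi((0,1))\le2\beta$. It is complete in the norm $\|\cdot\|$ given by the total mass of the absolute value of a measure.

\begin{lemma}
\label{lem:contr}
For $\gamma\ge\gamma_0$, $T_\gamma$ maps $\mathcal P$ into itself and $\|T_\gamma\pi-T_\gamma\pi'\|\le\frac12\|\pi-\pi'\|$ on $\mathcal P$. Its fixed point $\pi_\gamma$ is purely atomic and depends continuously on $\gamma$.
\end{lemma}

\begin{pf}
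For each sign of $x$, the nonzero products $\prod_jy_{c,j}$ form a Poisson process on $(0,1]$. With $\epsilon=\epsilon(\pi)$, its intensity $\nu$ satisfies
\begin{equation}
\nu(\{1\})=\lambda(1-\epsilon)^{K-1}\ge0.98\lambda,\qquad
\nu((0,1])=\lambda(1+\epsilon)^{K-1}\le1.03\lambda .
\label{eq:nu}
\end{equation}
We have $F>0$ when there is no point at $1$, and $F=1$ when there is no point at all. In particular $V\ge P(F=1)\ge e^{-1.03\lambda}$. Let $\Gamma$ be the restriction of $\av{z^m\delta_{F/z}}$ to $(0,1)$. Then $\|\Gamma\|\le2^mP(FG>0)\le2^me^{-1.96\lambda}$, and
\begin{equation}
\epsilon(T_\gamma\pi)\le2^m\exp\big\{-\lambda[2(1-\epsilon)^{K-1}-(1+\epsilon)^{K-1}]\big\}\le2^me^{-0.93\lambda}\le2\beta .
\label{eq:eps}
\end{equation}

Changing one of the $K-1$ factors at a time gives
\[
\|\nu-\nu'\|\le\tfrac12K\gamma(K-1)\big(\tfrac12+\beta\big)^{K-2}\|\pi-\pi'\|\le3K\lambda\|\pi-\pi'\|.
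\]
Now move linearly from $\nu$ to $\nu'$, which preserves the inequalities in (\ref{eq:nu}). The derivative of an average is the mean effect of adding one point, integrated against $\nu'-\nu$ and summed over the two signs. Adding a point can only decrease $F$ or $G$, and $P(z>0)\le2e^{-0.98\lambda}$. Hence
\[
\|\dot\Gamma\|\le4\cdot2^me^{-1.96\lambda}\|\nu-\nu'\|,\qquad
|\dot V|\le4\cdot2^me^{-0.98\lambda}\|\nu-\nu'\|.
\]
The derivative of $\Gamma/V$ therefore has norm at most $8\cdot4^me^{-0.88\lambda}\|\nu-\nu'\|$. The distance between two symmetric probability measures is at most twice the distance between their restrictions to $(0,1)$. So the Lipschitz constant of $T_\gamma$ is at most $48K\lambda4^me^{-0.88\lambda}<1/2$, by (\ref{eq:small}).

Since $\nu$ is linear in $\gamma$, the same bounds give continuity in $\gamma$. All iterates of $\pi_0$ are carried by the rationals, and so is their limit.
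\end{pf}

From now on $V=V_\gamma(\pi_\gamma)$ and $W=W(\pi_\gamma)$. Define
\begin{equation}
\Phi(\gamma)=\ln V+(K-1)\gamma(1-W).
\label{eq:Phi}
\end{equation}
When $\alpha=\gamma W$, the right side of (\ref{eq:main}) equals
\begin{equation}
\phi=\Phi(\gamma)+\alpha\ln(\alpha/\gamma)+\gamma-\alpha .
\label{eq:leg}
\end{equation}

\begin{lemma}
\label{lem:exp}
In case (A), let $\gamma\ge\gamma_0$, $\eta\le2^m+1$ and $\alpha=\gamma W$. Then
\[
\alpha=\gamma-\ln2+O(K2^{m-K}),\qquad
2^K\phi=\alpha_*+\frac{2^m-1}2-\alpha+O(K^34^m2^{-K}).
\]
\end{lemma}

\begin{pf}
Here $e^{-\lambda}=2^{-K}[1+O(K2^{m-K})]$. The second bound in (\ref{eq:eps}) shows that $\epsilon=\epsilon(\pi_\gamma)$ satisfies $K\lambda\epsilon=o_K(1)$. The first bound then gives $\epsilon=O(2^{m-K})$.

Let $\omega_k=\av{1-(1-y_1\cdots y_k)^m}$. Only samples in which every $y_j$ is positive contribute. Sorting them by the number of $y_j$ below $1$ gives, for $k=K-1$ and $k=K$,
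\[
\omega_k=2^{-k}[1+k\chi+O(K^2\epsilon^2)],\qquad
\chi=2\int_{(0,1)}[1-(1-y)^m]\,d\pi_\gamma-\epsilon,\qquad|\chi|\le\epsilon .
\]
Since $W=1-\omega_K$, the first claim follows. We also have $\av{F^m}=\exp(-K\gamma\omega_{K-1}/2)$. The terms in $\chi$ cancel in the combination
\[
\ln\av{F^m}+(K-1)\gamma\omega_K=-a+O(K^3\epsilon^2).
\]

The difference $z^m-F^m-G^m$ vanishes unless $FG>0$. It equals $2^m-2$ when $F=G=1$, and it is always $O(2^m)$. By (\ref{eq:nu}), both of these events have probability $e^{-2\lambda}[1+O(K^2\epsilon)]$. Thus
\[
V=2\av{F^m}\big[1+(2^{m-1}-1)2^{-K}+O(K^24^{m-K})\big],
\]
and $2^K\Phi=-\eta+2^{m-1}-1+O(K^34^m2^{-K})$. Finally,
\[
\phi-\Phi=\gamma(W\ln W+1-W)=2^{-K}\big[\tfrac12\ln2+O(K2^{m-K})\big].
\]
Substituting $\eta=\alpha-2^K\ln2+\ln2+O(K2^{m-K})$ gives the second claim.
\end{pf}

\section{The backbone}
\label{sec:bb}

Let $\mathcal A$ be the event that the realization is satisfiable and has more than $2\beta N$ free variables. We show that $\mathcal A$ is exponentially unlikely under $P_m$. We first treat a planted ensemble, and then pass to $P_m$ by a correlation inequality.

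\subsection{Planted realizations}

Let $B$ be a set of $tN=\lfloor\beta N/K^2\rfloor$ variables. Let $R_B$ consist of those clauses of the Poisson realization that contain an unnegated variable outside $B$. The all-true assignment is a solution of $R_B$.

\begin{lemma}
\label{lem:plant}
There is $c>0$ such that $P(R_B\in\mathcal A)\le e^{-cN}$ for all $\gamma\ge\gamma_0$ and large $N$.
\end{lemma}

The first step of the proof uses the locally maximal solutions of Kirousis, Kranakis, Krizanc and Stamatiou \cite{kkks}. The second is an expansion argument of the kind used for frozen variables in \cite{art}.

\begin{pf}
Adding clauses cannot create free variables, so we may take $\gamma=\gamma_0$. For an assignment $\tau$, let $D(\tau)$ be its set of false variables outside $B$.

\emph{Step 1: with probability $1-e^{-\Omega(N)}$, every solution has $|D|<\beta N$.} Call a solution maximal if it stops being a solution whenever one true variable outside $B$ is made false. A solution with the largest $|D|$ is maximal.

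Fix $\tau$ with $|D(\tau)|=uN$. It is a solution with probability $\exp\{-aN[1-(1-u)^K]\}$. To be maximal it needs, for each of $(1-t-u)N$ variables $i$, a clause that contains $i$ and is violated when $i$ is flipped. These families of clauses are disjoint from one another and from the clauses violated by $\tau$. Each has total intensity at most $\lambda$. So the expected number of maximal solutions with a given $u$ is at most $e^{NJ}$, where
\begin{equation}
J=t\ln2+(1-t)h\Big(\frac u{1-t}\Big)-a[1-(1-u)^K]-e^{-\lambda}(1-t-u).
\label{eq:J}
\end{equation}
In case (B) this is negative for all $u\ge\beta$, because $a$ is large. It remains to treat case (A).

The first two terms of (\ref{eq:J}) are at most $t+h(u)$. For $\beta\le u\le K^{-1/2}$ this is $O(u\ln K)$, whereas $1-(1-u)^K\ge\frac12\min(Ku,1)$. For $K^{-1/2}\le u\le0.45$ it is at most $\ln2-0.005+o_K(1)$, whereas the third term is $-\ln2+o_K(1)$. So $J<0$ on both ranges.

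For $u\ge0.45$ we first exclude realizations with too few clauses. The number $L$ of clauses in $R_B$ is Poisson with mean $\Lambda\le\gamma N$, and $L\ge\Lambda-8^{-K}N$ with probability $1-e^{-\Omega(N)}$. Let $P'$ be the law in which all intensities are multiplied by $e^\vartheta=1+2^{-K}$. For any event $\mathcal E$,
\[
P(\mathcal E,\,L\ge\Lambda-8^{-K}N)\le e^{\Lambda(e^\vartheta-1-\vartheta)+\vartheta8^{-K}N}P'(\mathcal E)
\le e^{N(a2^{-K-1}+16^{-K})}P'(\mathcal E).
\]
Put $a'=a(1+2^{-K})$ and $s=(1-t)/2-u$. Applying (\ref{eq:J}) under $P'$, the total exponent is at most
\[
\ln2-2s^2-a'+a'\Big(\frac{1+t}2+s\Big)^K-e^{-Ka'}\Big(\frac{1-t}2+s\Big)+a2^{-K-1}+16^{-K}.
\]
Since $1-u\le0.55$, setting $s=0$ in the fourth and fifth terms changes them by $O(K\,0.55^K|s|)$. Together with $-2s^2$ this contributes at most $O(3^{-K})$. Using $Kt=O(K^{-2})$, the exponent is at most
\[
2^{-K}\Big[-\eta+\frac{\ln2-1}2+O(K^{-2})\Big]=2^{-K}\Big[-\frac1{2K}+O(K^{-2})\Big]<0 .
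\]
Summing over the at most $N+1$ values of $u$ completes Step 1.

\emph{Step 2.} Suppose that every solution has $|D|<\beta N$, but that the union of the sets $D(\tau)$ over all solutions has at least $\beta N$ elements. Adding these sets one at a time, we obtain a union $U$ of some of them with $\beta N\le|U|\le2\beta N$.

Each $i\in U$ is false in a solution in which all variables outside $U\cup B$ are true. Hence no clause consists of the literal $x_i$ and $K-1$ negated variables outside $U\cup B$. For a given $U$ this has probability at most $\exp\{-\lambda|U|(1-3\beta)^{K-1}\}\le e^{-0.97\lambda|U|}$. There are at most $(e/\beta)^{|U|}$ sets of each size, and $(e/\beta)e^{-0.97\lambda}<1/2$ by (\ref{eq:small}). So such a $U$ exists with probability $e^{-\Omega(N)}$. If there is none, at most $|B|+\beta N\le2\beta N$ variables are free.
\end{pf}

\subsection{Realizations weighted by $Z^m$}

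We use Harris' inequality \cite{harris}: a bounded increasing function and a bounded decreasing function of independent real random variables have nonpositive covariance.

For $m>1$ we also need a lower bound on the moment. It comes from the following inequality for $S\subseteq\{0,1\}^N$, in which $C$ runs over subcubes (see \cite{bll} for related counts):
\begin{equation}
f(S):=\sum_{C\subseteq S}(2^m-2)^{\dim C}\le|S|^m .
\label{eq:cube}
\end{equation}
To prove it, split $S$ by its last coordinate into $S_0,S_1\subseteq\{0,1\}^{N-1}$, of sizes $p\ge q$. By induction,
\[
f(S)=f(S_0)+f(S_1)+(2^m-2)f(S_0\cap S_1)\le p^m+(2^m-1)q^m\le(p+q)^m .
\]
The last step holds because $(p+q)^m-p^m$ increases with $p$.

\begin{lemma}
\label{lem:bb}
If the Poisson parameter is $\gamma_N\to\gamma>\gamma_0$, then $P_m(\mathcal A)\le e^{-\Omega(N)}$.
\end{lemma}

\begin{pf}
Let $n=\max(1,\lceil m\rceil)$ and $\delta=\beta/(nK^2)$. Distances between assignments are Hamming distances divided by $N$. Let $X_0$ count the $n$-tuples of solutions whose mutual distances are all at most $\delta$.

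\emph{Close tuples.} Fix such a tuple of assignments and condition on all of them being solutions. This deletes the clauses they violate and leaves the others independent. After renaming literals, the first assignment is all-true and the others differ from it only inside a set $B$ as above. The conditioned realization then contains a copy of $R_B$, so $\mathcal A$ has conditional probability at most $e^{-cN}$.

Under this conditioning $Z\ge1$. As clauses are added, $Z^{m-n}$ increases and $1_{\mathcal A}$ decreases. Applying Harris' inequality and summing over tuples gives
\begin{equation}
\av{Z^{m-n}X_01_{\mathcal A}}\le e^{-cN}\av{Z^{m-n}X_0}\le e^{-cN}\av{Z^m},
\label{eq:harris}
\end{equation}
where unsatisfiable realizations contribute zero. For $m\le1$ we have $n=1$ and $X_0=Z$, and the lemma is proved.

\emph{Reduction to equidistant tuples.} Now let $m>1$, and put $\mu=m-1$ and $\theta=\mu/(n-1)\in(0,1]$. Divide $(\delta,1]$ into finitely many short intervals $I$. Let $X_I$ count the $n$-tuples of solutions whose mutual distances all lie in $I$.

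By Ramsey's theorem there is a number $k$, independent of $N$, such that any $k$ solutions include $n$ that are counted by $X_0$ or by some $X_I$. Applied to $k$ independent uniform solutions, this gives $Z^n\le\binom kn(X_0+\sum_IX_I)$. So with a constant $C$ independent of $N$,
\[
Z^m\le CZ^{m-n}X_0+C\sum_IZ^{1-\theta}X_I^\theta .
\]
In view of (\ref{eq:harris}), it suffices to show that each $\av{Z^{1-\theta}X_I^\theta}$ is exponentially smaller than $\av{Z^m}$.

Suppose that $n$ assignments have mutual distances at least $u$. A random clause is satisfied by all of them with probability at most $w_u$, where we may take either of
\begin{equation}
w_u=w-2^{-K}[1-(1-u)^K],\qquad w_u=1-n2^{-K}+\tbinom n22^{-K}(1-u)^K .
\label{eq:wu}
\end{equation}
The first uses two of the assignments. The second is Bonferroni's inequality, and we use it only in case (A).

Given the number $M$ of clauses, the mean of $Z$ is $2^Nw^M$. If $u$ is the left end of $I$, the mean of $X_I$ is at most $2^Ne^{N(n-1)\sup_Ih+o(N)}w_u^M$. Apply H\"older's inequality at fixed $M$ and then average over $M$. The exponential rate of $\av{Z^{1-\theta}X_I^\theta}/\av Z$ is then at most
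\begin{equation}
E(u)=\mu h(u)-\gamma w\big[1-(w_u/w)^\theta\big],
\end{equation}
up to an error that vanishes uniformly with the length of $I$. Since the intervals may be taken arbitrarily short, it is enough to show that $\max_{\delta\le u\le1}E(u)$ is strictly below the lower limit of $N^{-1}\ln(\av{Z^m}/\av Z)$. This lower limit is nonnegative because $Z^m\ge Z$.

\emph{Small distances.} The first choice in (\ref{eq:wu}) gives
\[
E(u)\le\theta\big\{(n-1)h(u)-a[1-(1-u)^K]\big\}.
\]
In case (B) this is negative for all $u\ge\delta$, and we are done. In case (A) let $u_1=K^{-1}\ln^{3/2}K$. For $\delta\le u\le u_1$ we have $(n-1)h(u)=O(Ku/\ln^2K)=o_K(1)\min(Ku,1)$, so again $E(u)<0$.

\emph{Large distances.} Let $u\ge u_1$ and $v=\max\{(1-u)^K-2^{-K},0\}$. Then $nv=o_K(1)$. Compare the second choice in (\ref{eq:wu}) with $w^n\ge1-n2^{-K}+\binom n24^{-K}-\binom n38^{-K}$, and use $w^n\ge1/2$. This gives
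\[
w_u\le w^n\big[1+(n-1)n2^{-K}(v+n4^{-K})\big].
\]
Also $\gamma(w-w^m)=a\mu[1-m2^{-K-1}+O(m^24^{-K})]$. Therefore
\begin{equation}
E(u)/\mu\le h(u)-a\big[1-m2^{-K-1}-nv-O(n^24^{-K})\big].
\label{eq:far}
\end{equation}
The bracket is positive, so this bound decreases with $\gamma$.

We claim that $h(u)+nv\le\ln2+O(3^{-K})$. For $u\le0.45$ this follows from $nv=o_K(1)$, and for $u\ge1/2$ we have $v=0$. In between, $v\le K\,0.55^{K-1}(\frac12-u)$ and $h(u)\le\ln2-2(\frac12-u)^2$, which proves the claim. For $\eta\le m$, Eq.\ (\ref{eq:far}) thus gives
\begin{equation}
E(u)\le\mu2^{-K}\big[-\eta+\tfrac12m\ln2+o_K(1)\big].
\end{equation}
This is negative at $\eta=m$, so by monotonicity $E(u)<0$ for all $\eta\ge m$. In the remaining range $(\ln2-1)/2\le\eta\le m$ we have
\begin{equation}
E(u)\le\mu2^{-K}\big[\tfrac12+\tfrac12\mu\ln2+o_K(1)\big].
\label{eq:Eup}
\end{equation}

In this range we use (\ref{eq:cube}). A given subcube of dimension $sN$ consists of solutions with probability at least $e^{-aN(1+s)^K}$. Counting these subcubes, we get
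\[
\liminf_N\frac1N\ln\frac{\av{Z^m}}{\av Z}\ge h(s)+s\ln(2^\mu-1)-a[(1+s)^K-1].
\]
Take $s=(2^\mu-1)e^{-\lambda}$, and use $h(s)\ge-s\ln s+s(1-s)$ and $(1+s)^K-1\le Ks+K^2s^2$. The right side is then at least
\[
s(1-s-aK^2s)=(2^\mu-1)2^{-K}\big[1-O(2^{-K/2})\big].
\]
This exceeds the bound (\ref{eq:Eup}), because for all $\mu>0$
\[
\frac{2^\mu-1}\mu\ge\ln2+\frac{\mu\ln^22}2+\frac{\mu^2\ln^32}6\ge0.6+\tfrac12\mu\ln2 .
\]
The last inequality holds since the difference of its two sides is a quadratic with positive leading coefficient and negative discriminant.
\end{pf}

\section{Recursion relations on the random graph}
\label{sec:cav}

Fix $\gamma>\gamma_0$. Lemmas \ref{lem:dec} and \ref{lem:conv} are asserted for \emph{every} sequence of Poisson parameters $\gamma_N\to\gamma$.

Call the last $\ell$ variables new, where $\ell$ is fixed, and let $R'$ consist of the clauses on the remaining, old, variables. It is a Poisson realization with parameter $\gamma_N(1-\ell/N)^{K-1}\to\gamma$, and we write $\av\cdot_m'$ for its own weighted average. With $\zeta=Z(R)/Z(R')\le2^\ell$,
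\begin{equation}
\av f_m=\frac{\av{\,\av{\zeta^mf\mid R'}\,}'_m}{\av{\,\av{\zeta^m\mid R'}\,}'_m}.
\label{eq:cav}
\end{equation}
The conditional average $\av{\zeta^m\mid R'}$ is at least the probability that there is no new clause, which is bounded below. So an event for $R'$ whose weighted probability tends to zero also has $P_m$-probability tending to zero.

Except with probability $O(1/N)$, each new clause has exactly one occurrence of a new variable. Each new literal lies in a Poisson number of such clauses, with mean $K\gamma/2+o(1)$, and their other literals are uniform among the old ones.

\subsection{Independence of the free variables}

Join two free variables if they occur in a common clause that has no literal true in all solutions. The solution set is a product over the \emph{components} of the resulting graph, so distinct components are independent in a uniform solution. Let $\kappa(R)=N^{-2}\sum_C|C|^2$, where the sum is over components.

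\begin{lemma}
\label{lem:dec}
$\av\kappa_m\to0$.
\end{lemma}

\begin{pf}
Take $\ell=2$. By symmetry, $\av\kappa_m$ differs by $O(1/N)$ from the $P_m$-probability that the two new variables are free and lie in one component. By Lemma \ref{lem:bb} we may assume $R'\notin\mathcal A$.

Call a new clause \emph{live} if none of its old literals is true in all solutions of $R'$. Call it \emph{forcing} if all its old literals are false in all those solutions. As in (\ref{eq:nu}), each new literal lies on average in at most $1.03\lambda+o(1)$ live clauses and at least $0.98\lambda-o(1)$ forcing ones. If no live clause contains a negated new variable, then $\zeta\ge1$. So the denominator of (\ref{eq:cav}) is at least $e^{-2.06\lambda}-o(1)$.

Suppose that the new variables are free and lie in one component. Then there is no forcing clause. Take a shortest chain of clauses that joins them in the graph above. Only its two end clauses are new. Since the backbone of $R$ contains that of $R'$, the end clauses are live, and they contain old variables $i$ and $j$, possibly equal, that lie in one component of $R'$.

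A given free variable of $R'$ occurs in the live clauses of a given new variable on average at most
\[
\big[K\gamma+o(1)\big](K-1)\big(\tfrac12+\beta\big)^{K-2}/(N-2)\le5K\lambda/(N-2)
\]
times. These clauses are not forcing, so they are independent of the forcing ones. Using $\zeta^m\le4^m$ in (\ref{eq:cav}), and then (\ref{eq:small}), we get
\[
\av\kappa_m\le4^me^{-3.92\lambda}(5K\lambda)^2e^{2.06\lambda}\av\kappa_m'+o(1)\le\tfrac12\av\kappa'_m+o(1).
\]
The supremum of $\limsup\av\kappa_m$ over all sequences $\gamma_N\to\gamma$ is thus at most half of itself, and so is zero.
\end{pf}

\subsection{Convergence to the fixed point}

Let $\rho_R$ be the empirical law, over the $2N$ literals, of the fraction of solutions in which the literal is false. It is symmetric, and it belongs to $\mathcal P$ when $R\notin\mathcal A$.

\begin{lemma}
\label{lem:conv}
$\|\rho_R-\pi_\gamma\|\to0$ in $P_m$-probability.
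\end{lemma}

\begin{pf}
Suppose that $\|\rho_R-\pi_\gamma\|\le r$ with probability tending to one, for every sequence $\gamma_N\to\gamma$. This is true for $r=2$. It suffices to deduce the same statement with $2r/3$ in place of $r$.

Take $\ell$ new variables. By Lemma \ref{lem:dec}, with probability tending to one the old literals of the new clauses lie on distinct variables, and the free ones lie in distinct components of $R'$. They are then independent in a uniform solution of $R'$. Hence $\zeta=z_1\cdots z_\ell$, and the $i$-th new variable is false in a fraction $F_i/z_i$ of the solutions. Here the triples $(F_i,G_i,z_i)$ are built as in Section \ref{sec:model} from samples of $\rho_{R'}$. By (\ref{eq:cav}), under $P_m$ and given $R'$, the $\ell$ fractions are independent with law $T_\gamma\rho_{R'}$, up to an error in total variation that tends to zero in probability.

On the other hand, $P_m$ is invariant under permuting and negating variables. So the same $\ell$ fractions are a uniform sample from $\rho_R$, taken on distinct variables. Applying Chebyshev's inequality to both descriptions, for each $y\in[0,1]$ and $\xi>0$,
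\[
\limsup_NP_m\big(|\rho_R(\{y\})-T_\gamma\rho_{R'}(\{y\})|>\xi\big)=O(\ell^{-1}\xi^{-2}).
\]

By the hypothesis and Lemmas \ref{lem:contr} and \ref{lem:bb}, $\|T_\gamma\rho_{R'}-\pi_\gamma\|\le r/2$ with probability tending to one. Since $\pi_\gamma$ is atomic, every probability measure $\rho$ satisfies $\|\rho-\pi_\gamma\|=2\sum_y[\pi_\gamma(\{y\})-\rho(\{y\})]_+$. Choose a finite set $Y$ with $\pi_\gamma(Y)\ge1-r/24$, and take $\xi=r/(24|Y|)$. Then
\[
\|\rho_R-\pi_\gamma\|\le\frac r2+\frac r{12}+\frac r{12}=\frac{2r}3,
\]
except with limiting probability $O(|Y|\ell^{-1}\xi^{-2})$. This event does not depend on $\ell$, so we may let $\ell\to\infty$.
\end{pf}

\subsection{Growth rates and critical densities}

\begin{pf}[Proof of Theorem \ref{th:main}]
Convergence of the iterates follows from Lemma \ref{lem:contr}. The function $\gamma W$ is continuous in $\gamma$. It tends to infinity, because $W\ge w^{\max(1,m)}$. At $\gamma_0$ it is below $\alpha$, by Lemma \ref{lem:exp} in case (A) and by $W\le1$ in case (B). So $\gamma W=\alpha$ has a solution $\gamma>\gamma_0$.

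Let $\Phi_N(\gamma)=\ln\av{Z^m}$ in the Poisson ensemble. We compute its increments, following the scheme of Aizenman, Sims and Starr \cite{ass}. Adding one random clause $c$, or one new variable, and using Lemmas \ref{lem:dec} and \ref{lem:conv}, we get for any $\gamma>\gamma_0$ and $\gamma_N\to\gamma$
\begin{align*}
\frac1N\Phi_N'(\gamma_N)=\Big\langle\Big(\frac{Z(R+c)}{Z(R)}\Big)^m\Big\rangle_m-1&\longrightarrow W-1,\\
\Phi_N(\gamma)-\Phi_{N-1}\big(\gamma(1-1/N)^{K-1}\big)&\longrightarrow\ln V .
\end{align*}
Together these give $\Phi_N(\gamma)-\Phi_{N-1}(\gamma)\to\Phi(\gamma)$, with $\Phi$ as in (\ref{eq:Phi}). Hence $\Phi_N/N\to\Phi$. By bounded convergence $\Phi'=W-1$.

We now pass to a fixed number of clauses. The total number $M$ of clauses satisfies, for small $|s|$,
\[
\frac1N\ln\av{e^{sM}}_m\longrightarrow\gamma(e^s-1)+\Phi(\gamma e^s)-\Phi(\gamma).
\]
The derivative of the limit at $s=0$ is $\gamma W=\alpha$. By Chernoff's bound, $M/N\to\alpha$ in $P_m$-probability. So there are integers $M_N=\alpha N+o(N)$ with $P_m(M=M_N)\ge1/N$ for large $N$.

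Let $f_N(k)$ be the logarithm of the $m$-th moment with exactly $k$ clauses. A random clause retains on average a fraction $w$ of the solutions, so
\begin{equation}
\max(1,m)\ln w\le f_N(k+1)-f_N(k)\le0 .
\label{eq:lip}
\end{equation}
Moreover,
\begin{equation}
P_m(M=k)=e^{-\gamma N}\frac{(\gamma N)^k}{k!}\,e^{f_N(k)-\Phi_N(\gamma)} .
\label{eq:PM}
\end{equation}
It follows that $P_m(M=\lfloor\alpha N\rfloor)=e^{-o(N)}$. By Stirling's formula, $f_N(\lfloor\alpha N\rfloor)/N$ converges to (\ref{eq:leg}), which proves (\ref{eq:main}). Conditioning Lemma \ref{lem:bb} on this event of probability $e^{-o(N)}$ proves the statement about free variables.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:crit}]
By (\ref{eq:lip}), $\phi_m$ is continuous and nonincreasing. Since (\ref{eq:PM}) is at most $1$,
\[
\phi_m(\alpha')\le\Phi(\gamma)+\alpha'\ln(\alpha'/\gamma)+\gamma-\alpha',
\]
with equality at $\alpha'=\gamma W$. At that point the right side has slope $\ln W<0$. So $\phi_m$ is strictly decreasing.

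For $m\ge4/K$ we have $(2^m-1)/2\ge1.38/K$, and Lemma \ref{lem:exp} gives $\phi_m(\alpha_*+1/K)>0$. The same lemma gives $\phi_m<0$ at the density corresponding to $\eta=2^m+1$. Thus there is exactly one zero, and it satisfies (\ref{eq:crit}). Growth at densities below $\alpha_*+1/K$ follows from (\ref{eq:lip}).

Lemma \ref{lem:exp} also gives $\phi_0(\alpha_*+1/K)<0$, so $\phi_0(\alpha_m)<0=\phi_m(\alpha_m)$. Since $\ln\av{Z^m}$ is convex in $m$, we get $\phi_{m'}(\alpha_m)>0$ for $m<m'\le K/\ln^3K$. Hence $\alpha_{m'}>\alpha_m$.
\end{pf}

The rates are unchanged if the variables in each clause are required to be distinct, as in \cite{amz}. Indeed, in our model no clause repeats a variable with probability bounded away from zero. For any $\xi>0$, more than $\xi N$ clauses do so with superexponentially small probability. Deleting such clauses can only increase $Z$, and (\ref{eq:lip}) holds in both models. Letting $\xi\to0$ gives the claim.

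\section{Summary and Discussion}
\label{sec:sum}

The recursion (\ref{eq:rec}) contains the moment recursions and the satisfiability recursion of \cite{ks}, and extends them to every real order. On the tree it gives all moments exactly. On the random graph, in cases (A) and (B), the fixed point of its Poisson version reached from a frozen surface gives the exact growth rate.

For large $K$ the critical points of the two models behave quite differently. On the tree, where the surface dominates, the critical degree for fixed $m>0$ is $2^K\ln(1+\sqrt{2^m-1})+O(1)$, so different moments are separated on the scale $2^K$. On the random graph they are separated on the scale $1$. Eq.\ (\ref{eq:crit}) starts at the solvability transition for small $m$, passes through the first-moment bound at $m=1$, and continues beyond it. As an illustration, its leading terms give $178.10$ for $K=8$ and $m=2$, where the value reported in \cite{ks2} is $178.1$.

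We have not computed $K_0$. For small $K$, such as $K=3$, we prove (\ref{eq:main}) only at large densities, so the critical densities of non-integer moments remain open there. The condition $m\le K/\ln^3K$ comes from the bound on nearby tuples in Lemma \ref{lem:bb} and is probably not optimal. Some restriction is needed for the leading terms of (\ref{eq:crit}) to be meaningful, since $Z^m\le2^{(m-1)N}Z$ shows that a moment of order $m\ge1$ decays whenever $\alpha>m2^K\ln2$. It would be interesting to find the critical densities when $m$ is proportional to $K$, and the rate at $m=0$ in the window between the solvability transition and $\alpha_*+1/K$.

\end{document}
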